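\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{\indent Theorem}
\newtheorem{Lemma}{\indent Lemma}
\newcommand{\Proof}{P\ r\ o\ o\ f.\ }
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\textbf{Central Limit Theorem on Symmetric KL Divergence under a Monotone Likelihood Ratio: the Critical Dimension Is Two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
We estimate the symmetric Kullback--Leibler (KL) divergence between two classes described by $d$ continuous features. The densities are bounded, and the log-likelihood ratio is bounded and monotone in each feature. No smoothness is assumed. We prove that an estimator obeying the Central Limit Theorem (CLT) at rate $\sqrt n$ exists if and only if $d\le2$, and in that case we construct an efficient one. For every $d\ge2$ we find the exact order, $n^{-1/d}(\ln n)^{1/d-2}$, of the smallest possible remainder in the linear expansion of an estimator. For $d\ge3$ this is the minimax rate.
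\end{abstract}

{\small\textbf{\textit{Keywords---}} Symmetric KL divergence, information value, monotone likelihood ratio, Central Limit Theorem, minimax rate.}

\section{Introduction}

The KL divergence \cite{KL} depends on the order of its arguments. The sum over the two orders is the symmetric divergence of Jeffreys \cite{Jef}. For laws $P,Q$ with densities $p,q$ it equals
\begin{equation}\label{phi}
J=\mathcal{D}_{KL}^{sym}(P||Q)=\int\varphi(p,q)\,dx,\qquad
\varphi(a,b):=(a-b)\ln\frac ab=\int_0^1\frac{(a-b)^2\,du}{ua+(1-u)b},
\end{equation}
with $\varphi(0,0):=0$. When $P$ and $Q$ describe the features of two classes, $J$ is known in credit scoring as the information value, and $\ln(p/q)$ as the weight of evidence.

Rojas and Logachov \cite{RL} proved a Law of Large Numbers and a CLT for the plug-in estimator of $J$ on a fixed finite alphabet. For continuous features such a theorem applies only after binning, and it concerns the divergence of the binned laws. The dependence on the bins is named as a limitation in \cite{RAR}. To reach $J$ itself one needs an assumption, and the one commonly imposed when bins are built is that the weight of evidence is monotone, see e.g.\ \cite{NP}. We determine when this assumption is enough for a CLT.

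We first fix the model. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a vector $(X,Y)\in[0,1)^d\times\{0,1\}$ with law $\PP$. Put $\theta=\PP(Y=1)$. Let $P$ and $Q$ be the laws of $X$ given $Y=1$ and $Y=0$. The class $\cM_d(M,B)$ consists of all $\PP$ for which $|\ln\frac{\theta}{1-\theta}|\le B$ and the densities satisfy
$$
p,q\le M,\qquad p=e^{w}q,\qquad w:[0,1)^d\to[-B,B]\ \text{nondecreasing in each coordinate}.
$$
We write $\cM_d$ for the union over $M$ and $B$. The densities may vanish and may be arbitrarily rough. The class $\cM_2$ contains every pair of positive probability vectors on a finite alphabet: spread the letters over the antidiagonal squares of a square grid.

Define $g_1=1+w-e^{-w}$, $g_0=1-w-e^{w}$ and
$$
\psi(x,y)=\frac{y}{\theta}\Big(g_1(x)-\int g_1dP\Big)+\frac{1-y}{1-\theta}\Big(g_0(x)-\int g_0dQ\Big),
$$
\begin{equation}\label{sigma}
\xi_n=\frac1n\sum_{i=1}^n\psi(X_i,Y_i),\qquad
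\sigma^2=\EE\psi^2=\frac{\Var_Pg_1}{\theta}+\frac{\Var_Qg_0}{1-\theta}.
\end{equation}
On a finite alphabet $g_1,g_0$ are the coefficients $b_j,c_j$ of \cite{RL}, and $\xi_n$ is the linear part of the error of the plug-in estimator. We have $\sigma>0$ unless $P=Q$.

Next we define the estimator, for $d\ge2$ and $M\ge2$. For $d=1$ we append an independent uniform coordinate and use the case $d=2$. Estimators may be randomized throughout the paper.

Let $\cC_j$ be the partition of the cube into $2^j$ congruent half-open boxes obtained by halving the coordinates in cyclic order. A box $A\in\cC_j$ has two halves $A_1,A_2\in\cC_{j+1}$. A \emph{diagonal} of $\cC_j$ is a maximal sequence of boxes with grid indices $\mathbf i,\ \mathbf i+(1,\dots,1),\ \mathbf i+(2,\dots,2),\dots$ Put
$$
L=\ln n,\qquad \delta=n^{-1/(8d)},\qquad \gamma=\frac1{500d},\qquad \lambda_j=Mn2^{-j},\qquad j_0=\lfloor\tfrac14\log_2n\rfloor,\qquad r=2^{j_0},
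$$
$$
j_1=\min\{j:\lambda_j\le1/\delta\},\qquad j_2=\min\{j:\lambda_j\le L^{1-2d}\}.
$$
Note that $r^{-1/d}\le2\delta^2$. Let $n_y=\sum_i\mathbf I(Y_i=y)$. If $\min(n_0,n_1)<2$, the estimate is $0$. Otherwise we proceed in three steps.

\emph{Step 1: the plug-in estimator.} With $\hat P,\hat Q$ the empirical laws of the two classes, let
$$
\hat J_n^{\,0}=\sum_{A\in\cC_{j_0}}\varphi(\hat P(A),\hat Q(A)),
$$
where terms with $\hat P(A)\hat Q(A)=0$ are replaced by $0$. This is the estimator of \cite{RL} on $r$ bins.

\emph{Step 2: locating the variation of $w$.} Split the observations of each class into a first half, of size $\lceil n_y/2\rceil$, and a second half. Let $\tilde P,\tilde Q$ be the empirical laws of the second halves. A box $A\in\cC_{j_0}$ is \emph{heavy} if $\tilde P(A)+\tilde Q(A)\ge\delta/r$, and then we put $\tilde\pi_A=\tilde P(A)/(\tilde P(A)+\tilde Q(A))$. A box $A\in\cC_{j_0}$ is \emph{calm} if its diagonal contains a heavy box $A^-$ strictly before $A$ and a heavy box $A^+$ strictly after $A$ with $\tilde\pi_{A^+}-\tilde\pi_{A^-}\le3\delta$. The other boxes of $\cC_{j_0}$ are \emph{active}. Let $\cA_j=\cC_j$ for $j<j_1$. For $j\ge j_1$ let $\cA_j$ consist of the boxes of $\cC_j$ that lie in an active box.

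\emph{Step 3: estimating what the bins lose.} Let
$$
k_j=\big\lceil\gamma\sqrt{\lambda_jL}\,\big\rceil\quad\text{if }\lambda_j\ge L,\qquad
k_j=\Big\lceil\frac{\gamma L}{\ln(eL/\lambda_j)}\Big\rceil\quad\text{if }\lambda_j<L.
$$
Define polynomials $R_j$ (the Fej\'er kernel) and $S_j$ by
$$
R_j(\lambda_j\sin^2\vartheta)=\Big(\frac{\sin k_j\vartheta}{k_j\sin\vartheta}\Big)^2,\qquad S_j(t)=\frac{1-R_j(t)}{t}.
$$
For $z=(a_1,b_1,a_2,b_2)$ write $D=a_1b_2-a_2b_1$, $t_i=ua_i+(1-u)b_i$ for $i=1,2$, and $t_3=t_1+t_2$. Consider the polynomial
\begin{equation}\label{F}
F_j(z)=D^2\int_0^1S_j(t_1)S_j(t_2)S_j(t_3)\,du .
\end{equation}
Let $\hat F_j$ be obtained from $F_j$ by replacing every power $x^l$ of a variable by $(x)_l=x(x-1)\cdots(x-l+1)$.

Put $\nu=\min(n_0,n_1)/4$ and draw independent Poisson variables $n_0',n_1'$ with mean $\nu$. Keep the first $n'_y$ observations of class $y$. Let $N_A$ be the vector of the counts of kept observations of classes $1$ and $0$ in $A_1$, followed by those in $A_2$. Set
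$$
\Sigma_n=\frac1\nu\sum_{j=j_0}^{j_2-1}\sum_{A\in\cA_j}\hat F_j(N_A).
$$
Let $\hat\Gamma_n$ be the point of $[0,M\delta]$ nearest to $\Sigma_n$. If $n'_y>n_y/2$ for some $y$, put $\hat\Gamma_n=0$ instead. The estimator and its error are
$$
\hat J_n:=\hat J_n^{\,0}+\hat\Gamma_n,\qquad \eta_n:=\hat J_n-J .
$$

Existing $\sqrt n$ results for continuous data mostly rely on smoothness of the densities \cite{BM,BS} or of their ratio \cite{HM}. Nguyen, Wainwright and Jordan \cite{NWJ} obtain the rate $n^{-1/2}$ for the KL divergence when the ratio lies in a class with $L^2$ bracketing entropy $O(\varepsilon^{-\alpha})$, $\alpha<2$. Monotone functions satisfy this only for $d=1$ \cite{GW}. The closest efficiency theorem under a shape constraint is that of Mukherjee and Sen \cite{MS}, for integral functionals of a monotone density of one variable. For $d\ge2$ the minimax squared error for a monotone function is $n^{-1/d}$ up to logarithms \cite{HWCS}. This is too large for the usual first-order bias correction to give a CLT, even for $d=2$. We are not aware of an earlier CLT or minimax rate for a divergence under monotonicity in several variables.

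Several of our tools are borrowed. Polynomial approximation and priors with matching moments go back to \cite{LNS}. They were developed for large alphabets in \cite{JVHW,WY}, and for discrete divergences in \cite{HJW,Bu}. The reweighting by $1/t$ in Lemma~\ref{l.prior} follows \cite{WY}. Expansions over nested partitions and higher-order corrections appear in \cite{KP,Rob}, and \cite{AL} treats a smooth regression function under a rough design. Diagonals and antichains of a grid are standard for monotone functions \cite{Pap,HWCS}. Representations such as (\ref{phi}) are classical \cite{LR}, and lower bounds at a single law were given for other models in \cite{RB}. Our proof combines these tools with the factorization (\ref{Delta}) and with the localization of Step~2, which keeps the variance of the correction $o(1/n)$ for fixed $M$.

\section{Main results}

Below $c,C$ denote positive constants that depend only on $d$ and $B$, unless stated otherwise. The sample size $n$ exceeds a threshold that depends only on $d$ and $B$. Put
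$$
\rho_n:=M^{1-1/d}\,n^{-1/d}\,(\ln n)^{1/d-2}=\frac{(Mn/L)^{1-1/d}}{nL}.
$$

\begin{Theorem} (\textbf{Exact order of the remainder}) \label{t.1}
Let $d\ge2$, $B>0$ and $2\le M\le n^{1/(d-1)}$. Then
$$
c\rho_n^2\le\inf_{T_n}\sup_{\PP\in\cM_d(M,B)}\EE(T_n-J-\xi_n)^2\le\sup_{\PP\in\cM_d(M,B)}\EE(\eta_n-\xi_n)^2\le C\rho_n^2,
$$
where the infimum is over all estimators. For $d\ge3$ the same bounds hold with $\xi_n$ deleted, so $\rho_n$ is the minimax rate. For $d=2$ the infimum is $o(1/n)$ if and only if $M=o(\ln^3n)$.
\end{Theorem}

\Proof The last two assertions follow from the first. Indeed, $\EE\xi_n^2\le C/n=o(\rho_n^2)$ for $d\ge3$, and $n\rho_n^2=M/L^3$ for $d=2$.

\emph{Upper bound.} Let $\mu=P+Q$ and $\pi=e^w/(1+e^w)$. For a box $A$ put
$$
\omega(A)=\sup_A\pi-\inf_A\pi,\qquad \Gamma(A)=\int_A\varphi(p,q)\,dx-\varphi(P(A),Q(A)),
$$
$$
z_A=(P(A_1),Q(A_1),P(A_2),Q(A_2)),\qquad
\Delta(z)=\varphi(a_1,b_1)+\varphi(a_2,b_2)-\varphi(a_1+a_2,b_1+b_2).
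$$
Let $J^0=\sum_{A\in\cC_{j_0}}\varphi(P(A),Q(A))$. Since $\rho_n^2\ge M/(nL^4)$, Lemma~\ref{l.plug} gives $\EE(\hat J_n^{\,0}-J^0-\xi_n)^2\le C\rho_n^2$. It remains to prove
\begin{equation}\label{goal}
\EE\big(\hat\Gamma_n-(J-J^0)\big)^2\le C\rho_n^2 .
\end{equation}

By Lemma~\ref{l.geom}, $0\le J-J^0\le CM\delta^2\le M\delta$. So the truncation in Step~3 can only reduce the error, and the error never exceeds $n$. Consider the events
\begin{equation}\label{labels}
n_1\ge n\theta/2,\quad n_0\ge n(1-\theta)/2,
\end{equation}
the events $n'_y\le n_y/2$, and the event of Lemma~\ref{l.loc}. One of them fails with probability at most $e^{-cL^2}$, which contributes $o(\rho_n^2)$ to (\ref{goal}).

We therefore condition on labels satisfying (\ref{labels}) and on second halves in the event of Lemma~\ref{l.loc}. Then $cn\le\nu\le n/8$ and the families $\cA_j$ are fixed. Extend the first halves to infinite i.i.d.\ sequences, so that $\Sigma_n$ is defined for all values of $n'_y$. The kept observations form independent Poisson processes with intensities $\nu P$ and $\nu Q$. It suffices to bound the conditional bias and variance of $\Sigma_n$.

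Iterating $\Gamma(A)=\Delta(z_A)+\Gamma(A_1)+\Gamma(A_2)$ gives
\begin{equation}\label{tele}
J-J^0=\sum_{j=j_0}^{j_2-1}\sum_{A\in\cA_j}\Delta(z_A)+\sum_{A\in\cC_{j_1}\setminus\cA_{j_1}}\Gamma(A)+\sum_{A\in\cA_{j_2}}\Gamma(A).
\end{equation}
The boxes in the middle sum lie in calm boxes, so they have $\omega(A)\le5\delta$. By Lemma~\ref{l.geom} this sum is at most
$$
C\delta M2^{-j_1/d}\le C\delta^{1-1/d}M^{1-1/d}n^{-1/d}\le C\rho_n .
$$
The last sum in (\ref{tele}) is at most $CM2^{-j_2/d}\le C\rho_n$.

Note that $2^{j(1-1/d)}=nL\rho_n(L/\lambda_j)^{1-1/d}$. By Lemmas~\ref{l.geom} and~\ref{l.poly}, the $j$-th term of $\Sigma_n$ estimates $\sum_{A\in\cA_j}\Delta(z_A)$ with absolute bias at most
$$
\frac{C\lambda_j}{nk_j^2}\,2^{j(1-1/d)}\le C\rho_n\cdot
\begin{cases}(L/\lambda_j)^{1-1/d},&\lambda_j\ge L,\\[1mm]
(\lambda_j/L)^{1/d}\ln^2(eL/\lambda_j),&\lambda_j<L.\end{cases}
$$
Since $\lambda_{j+1}=\lambda_j/2$, these bounds sum to at most $C\rho_n$.

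For fixed $j$ the vectors $N_A$ are independent. By Lemma~\ref{l.poly} the variance of the $j$-th term is at most
$$
\frac{\delta^{-1/2}}{\nu^2}\Big(\sum_{A\in\cA_j}\nu\mu(A)\omega(A)^2+\sum_{A\in\cA_j}\min(1,\nu\mu(A))\Big).
$$
The first sum is at most $CMn\delta^2$ by Lemma~\ref{l.geom}. For $j<j_1$ the second sum is at most $2^j\le Mn\delta$. For $j\ge j_1$ it is at most $CMn\delta$ by Lemma~\ref{l.loc}. There are at most $CL$ values of $j$, so Minkowski's inequality gives
$$
\Var\Sigma_n\le CL^2\delta^{1/2}M/n\le C\rho_n^2 .
$$
This proves (\ref{goal}).

\emph{Lower bound.} All $o(\cdot)$ terms below are uniform in $M$. Note that $\rho_n\le1/L$ and $n\rho_n\to\infty$.

For odd $m$, divide $[0,1)^d$ into $m^d$ equal cubes, indexed by $\{-\frac{m-1}2,\dots,\frac{m-1}2\}^d$. The \emph{height} of a cube is the sum of its indices. The \emph{layer} is the set of cubes of height $0$. Their number $N$ satisfies $cm^{d-1}\le N\le m^{d-1}$. Indeed, the first $d-1$ indices determine the last one, and they can be chosen freely in $[-\frac{m-1}{2d},\frac{m-1}{2d}]$. If $x\le x'$ coordinatewise and the two points lie in different cubes, then the cube of $x'$ is strictly higher. Hence:
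\begin{itemize}
\item[$(*)$] A function is nondecreasing if it equals $h$ above the layer, $-h$ below it, and a constant from $[-h,h]$ on each cube of the layer.
\end{itemize}

Let $m$ be the largest odd integer with $m^d\le Mn/(2L)$. Then $cnL\rho_n\le N\le CnL\rho_n$ and $N\ge c\sqrt{n/L}$. Fix $\alpha=\alpha(B)\in(0,1/2]$ with $w_*:=\ln\frac{1+\alpha}{1-\alpha}\le B/2$. Take $e_\pm$, $\tau$, $\Lambda_0$, $\Lambda_1$ from Lemma~\ref{l.prior}.

Under prior $\iota\in\{0,1\}$, draw independent vectors $V_A\sim\Lambda_\iota$ for the cubes $A$ of the layer, and set
$$
(a(x),b(x))=\begin{cases}m^dV_A/n&\text{on the cube $A$ of the layer},\\
\ell e_+&\text{above the layer},\\ \ell e_-&\text{below the layer},\end{cases}
\qquad \ell=\frac{1-N\tau/n}{1-Nm^{-d}}=1+o(1).
$$
Put $Z_1=\int a$, $Z_0=\int b$ and $K=\int\varphi(a,b)$. The complement of the layer contributes $1-N\tau/n=1-O(\rho_n)$ to each $Z_y$. Let $\PP_V$ be the law with $p=a/Z_1$, $q=b/Z_0$ and $\theta=Z_1/(Z_0+Z_1)$.

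Both $Z_y$ have prior mean $1$. By Lemma~\ref{l.prior}(ii) the prior means $K_0,K_1$ of $K$ satisfy
$$
K_1-K_0\ge cN/(nL)\ge4c_1\rho_n
$$
for some $c_1=c_1(d,B)>0$. The prior variances of $Z_0,Z_1,K$ are at most $CNL^2/n^2\le C\rho_n^2L^4/N$. So under prior $\iota$ the event
$$
G_\iota=\{|Z_0-1|+|Z_1-1|+|K-K_\iota|\le\rho_n/L\}
$$
has probability $1-o(1)$.

On $G_\iota$ we have $\PP_V\in\cM_d(M,B)$. Indeed, $a,b\le3M/4$ on the layer and $a,b\le3/2+o(1)$ elsewhere. Moreover $w=\ln(a/b)+\ln(Z_0/Z_1)$, with $\ln(0/0):=0$, is bounded by $B$ and is nondecreasing by $(*)$. The gradient of $\varphi$ is bounded where $|\ln(a/b)|\le B$, so also $J=K_\iota+o(\rho_n)$ on $G_\iota$.

Next we replace $\xi_n$ by a statistic. On $G_\iota$ the layer has probability $O(\rho_n)$, and $\theta=1/2+o(\rho_n)$. On the regions above and below the layer $w=\pm w_*+o(\rho_n)$, and their $(P,Q)$-masses are $e_\pm/2+O(\rho_n)$. Hence there is a bounded nonrandom function $\psi^*$, the same for both priors, that vanishes on the layer and satisfies $|\psi-\psi^*|\le C\rho_n$ off it. Thus, on $G_\iota$,
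$$
\EE_V(\psi-\psi^*)^2\le C\rho_n,\qquad \EE_V\psi^*=\frac{h_n}{Z_0+Z_1}=\frac{h_n}2+o(\rho_n).
$$
Here $h_n=\int(a\psi^*(\cdot,1)+b\psi^*(\cdot,0))$ is bounded and does not depend on $V$ or $\iota$.

Given an estimator $T_n$, let $T_n^*=T_n-\frac1n\sum_i\psi^*(X_i,Y_i)+h_n/2$. On $G_\iota$,
$$
T_n^*-K_\iota=(T_n-J-\xi_n)+\frac1n\sum_{i=1}^n\big((\psi-\psi^*)(X_i,Y_i)+\EE_V\psi^*\big)+o(\rho_n).
$$
The middle term is centered, with variance at most $C\rho_n/n=o(\rho_n^2)$. Suppose that $\EE(T_n-J-\xi_n)^2\le c_1^2\rho_n^2/4$ on the whole class. By Chebyshev's inequality, the test that selects the $K_\iota$ nearest to $T^*_n$ then errs with probability at most $1/4+o(1)$ under each prior.

No such test exists. Observe two independent Poisson processes with intensities $na$ and $nb$, labelled $1$ and $0$. With probability $1-o(1)$ they have at least $n$ points in total, and then $n$ of these points, taken in random order, form a sample from $\PP_V$. Off the layer the law of the processes does not depend on the prior. Within a cube of the layer the points are uniform given their counts. By Lemma~\ref{l.prior}(iii) the two mixture laws are within $Nn^{-3}=o(1)$ in total variation. So the two error probabilities sum to at least $1-o(1)$, a contradiction. $\Box$

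\medskip
For the next theorem let $\tilde w=\ln(\tilde P(A)/\tilde Q(A))$ on each heavy box $A$ where this is finite, and $\tilde w=0$ elsewhere. Let $\hat\sigma_n^2$ be given by (\ref{sigma}) with $(\tilde P,\tilde Q,\tilde w,n_1/n)$ in place of $(P,Q,w,\theta)$.

\begin{Theorem} (\textbf{Law of Large Numbers and Central Limit Theorem}) \label{t.2}
Construct $\hat J_n$ with $M=\ln n$, so that it uses no bound on $p$, $q$ or $w$. For every $d$ and every $\PP\in\cM_d$ we have $\eta_n\to0$ a.s. If $d\le2$, then
$$
\sqrt n\,\eta_n\stackrel{d}{\rightarrow}\Phi_{0,\sigma^2}\qquad\text{and}\qquad n\EE\eta_n^2\to\sigma^2,
$$
where $\Phi_{0,\sigma^2}$ is the centered normal law with variance $\sigma^2$. This variance is the information bound in the model $\cM_d$. Moreover, for $d\le2$ and any $M_0,B,\sigma_0>0$,
$$
\sup_{\PP\in\cM_d(M_0,B):\ \sigma\ge\sigma_0}\ \sup_{x}\big|\PP(\sqrt n\,\eta_n\le x\hat\sigma_n)-\Phi_{0,1}((-\infty,x])\big|\to0 .
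$$
\end{Theorem}

\Proof We may assume $d\ge2$. For large $n$ we have $\cM_d(M_0,B)\subset\cM_d(L,B)$. The bound $CL\delta^2/n$ of Lemma~\ref{l.plug} is summable in $n$, so $\hat J_n^{\,0}-J^0-\xi_n\to0$ a.s. Also $\xi_n\to0$ a.s., and both $\hat\Gamma_n$ and $J-J^0$ lie in $[0,L\delta]$. Hence $\eta_n\to0$ a.s.

For $d=2$, Theorem~\ref{t.1} gives
\begin{equation}\label{lin}
n\EE(\eta_n-\xi_n)^2\le C/\ln^2n\qquad\text{on }\cM_2(M_0,B).
\end{equation}
The two limits follow, since $\xi_n$ is an average of bounded centered i.i.d.\ variables with variance $\sigma^2$.

On the event of Lemma~\ref{l.loc} we have $|\tilde w-w|\le C(\delta+\omega(A))$ on every heavy box $A$. The other boxes have total $\mu$-mass at most $2\delta$. So $\tilde w$ is bounded, and $\int|\tilde w-w|\,d\mu\to0$ by Lemma~\ref{l.geom}. Also $\tilde w$ is constant on each box, and the errors in (\ref{hoef}) sum to at most $rL/\sqrt n\to0$. Thus $\hat\sigma_n^2-\sigma^2\to0$ in probability, uniformly on $\cM_2(M_0,B)$. Together with (\ref{lin}) and the Berry--Esseen theorem for $\xi_n$, this gives the uniform statement.

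For the information bound let $\sigma>0$ and consider $d\PP_t=(1+t\psi)\,d\PP$. Its log-likelihood ratio is
$$
w+\ln(1+t\psi(\cdot,1))-\ln(1+t\psi(\cdot,0)).
$$
Each $\psi(\cdot,y)$ is a smooth function of $w$, so for small $|t|$ this is an increasing function of $w$. Hence $\PP_t\in\cM_d$. At $t=0$ both the Fisher information and $dJ/dt$ equal $\sigma^2$. The Cram\'er--Rao bound of this submodel is therefore $\sigma^2$. By (\ref{lin}) it is attained locally uniformly. $\Box$

\medskip
Theorem~\ref{t.1} bounds a worst-case risk, so it leaves room for a CLT at each fixed law when $d\ge3$. We now exclude this, even when $X$ is known to be uniform and both densities lie in $[1/2,3/2]$.

Let $\cV$ be the set of coordinatewise nondecreasing $v:[0,1)^d\to[-1/2,1/2]$ with $\int v=0$. Let $\PP_v\in\cM_d$ be the law with $\theta=1/2$, $p=1+v$ and $q=1-v$.

\begin{Theorem} (\textbf{No Central Limit Theorem for $d\ge3$}) \label{t.3}
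Let $d\ge2$ and $\beta>1/d$. For every sequence of estimators $T_n$ there is a single $v\in\cV$ such that $n^\beta(T_n-J)$ is not bounded in probability under $\PP_v$. In particular, for $d\ge3$ there is no sequence $T_n$ for which $\sqrt n(T_n-J)$ converges in distribution under every $\PP\in\cM_d$.
\end{Theorem}

\Proof In this proof constants may depend on everything except $n$. We have $J(v)=\int f(v(x))\,dx$ with $f(t)=\varphi(1+t,1-t)$. By (\ref{phi}), for even $k\ge2$ and $|t|\le1/2$,
\begin{equation}\label{der}
f^{(k)}(t)=4\,k!\int_0^1\frac{(2u-1)^{k-2}\,du}{(1+(2u-1)t)^{k+1}}\ge c>0 .
\end{equation}

The set $\cV$ is closed in $L^1$, since a pointwise upper limit of nondecreasing functions is nondecreasing. The map $v\mapsto J(v)$ is continuous on $\cV$, and $v\mapsto\PP_v^{\otimes n}$ is continuous in total variation. By Fatou's lemma the sets
$$
E_l=\{v\in\cV:\ \PP_v(|T_n-J(v)|>l\,n^{-\beta})\le1/4\ \text{ for all }n\},\qquad l=1,2,\dots,
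$$
are closed. Suppose that the theorem fails. Then these sets cover $\cV$. By Baire's theorem some $E_l$ contains a closed ball of $\cV$, with center $v_0$ and radius $\varepsilon\in(0,1)$. Hence $(1-\varepsilon)v_0+\varepsilon v'\in E_l$ for all $v'\in\cV$.

Fix $\beta'\in(1/d,\beta)$ and take odd $m\sim n^{\beta'}$. Fix an even $k$ so large that $m^d(n/m^d)^k\to0$. We use the grid and the layer from the proof of Theorem~\ref{t.1}. Reflection in the center groups the cubes of the layer, other than the central one, into $(N-1)/2$ pairs. Let $v'$ equal $1/2$ above the layer, $-1/2$ below it, $0$ on the central cube, and $U_i$ and $-U_i$ on the two cubes of the $i$-th pair. If all $|U_i|\le1/2$, then $v'\in\cV$ by $(*)$. Put $v=(1-\varepsilon)v_0+\varepsilon v'$.

Take the $U_i$ i.i.d., with $k(U_i+1/2)$ binomial with parameters $(k,1/2)$, conditioned to be even under prior $1$ and odd under prior $0$. For smooth $g$, the mean value theorem for finite differences gives
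$$
\EE_1g(U_1)-\EE_0g(U_1)=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki g\Big(\frac ik-\frac12\Big)=2^{1-k}k^{-k}g^{(k)}(t)
$$
for some $|t|\le1/2$. So the two priors have the same moments of order less than $k$. Now take $g(t)=f((1-\varepsilon)v_0(x)\pm\varepsilon t)$ and use (\ref{der}). The prior means of $J(v)$ differ by at least $c(N-1)m^{-d}\ge c/m$. The prior variances are at most $CNm^{-2d}=o(m^{-2})$. Since $v\in E_l$ and $n^{-\beta}=o(1/m)$, the estimator $T_n$ yields a test that errs with probability at most $1/4+o(1)$ under each prior.

On the other hand, $X_1,\dots,X_n$ are uniform whatever $v$ is. With probability at least $1-N(2n/m^d)^k\to1$, every pair of cubes contains fewer than $k$ of them. Given such points, the likelihood of the labels has degree less than $k$ in each $U_i$, so its two prior averages coincide. The total variation distance between the two mixtures thus tends to $0$, a contradiction. $\Box$

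\medskip
\textbf{Remark 1 (unknown marginals).} For $d\le2$ the CLT extends to $X\in\mathbb R^d$ with arbitrary unknown continuous marginals. It suffices that $0<\theta<1$, that $w$ is bounded and nondecreasing, and that the copula of $X$ has a bounded density.

Take $d=2$. Set aside $\lceil n^{0.9}\rceil$ observations and cut each axis at their empirical quantiles of orders $i/m$, where $m\in[n^{0.6},2n^{0.6})$ is a power of two. Identify the $i$-th interval with $[(i-1)/m,i/m)$ and apply the estimator of Theorem~\ref{t.2} to the remaining data. This is possible because all its boxes have sides at least $1/m$. The procedure depends only on ranks and labels, so in its analysis we may take the marginals uniform. Then $p,q$ are bounded. By Chernoff's bound all the intervals have length at most $2/m$ with probability tending to one. On this event, mapping them affinely onto the intervals $[(i-1)/m,i/m)$ multiplies the densities by at most $4$ and preserves $J$, $\sigma$ and monotonicity. Hence (\ref{lin}) applies conditionally.

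\medskip
\textbf{Remark 2 (other divergences).} Replace $du$ in (\ref{phi}) and (\ref{F}) by $\varpi(u)\,du$, where $\varpi\ge0$ is bounded and $\int\varpi>0$. Let $g_1,g_0$ be the partial derivatives of the new $\varphi$ at $(e^w,1)$. Theorems \ref{t.1}--\ref{t.3} then hold with the same proofs, and with constants depending also on $\varpi$. Indeed, (\ref{der}) and (\ref{Delta}) are obtained under the integral sign. Apart from them, we use only that $\varphi$ is smooth, convex, homogeneous of degree one, zero exactly for $a=b$, and at most $C(a+b)|\ln(a/b)|$. Up to constant factors, the weights $1-u$, $\sqrt{u(1-u)}$ and $\min(u,1-u)$ give the KL, squared Hellinger and Jensen--Shannon divergences.

\section{Auxiliary results}

In this section $d$, $M$, $B$ are as in Theorem~\ref{t.1}, $\PP\in\cM_d(M,B)$, and we keep the notation of its proof. If $\mu(A)>0$, we write $\pi_A=P(A)/\mu(A)$. This is the $\mu$-average of $\pi$ over $A$.

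\begin{Lemma}\label{l.geom}
The partition $\cC_j$ has at most $2d\,2^{j(1-1/d)}$ diagonals. Moreover,
$$
\sum_{A\in\cC_j}\omega(A)\le2d\,2^{j(1-1/d)},\qquad
\sum_{A\in\cC_j}\mu(A)\omega(A)\le4dM2^{-j/d},
$$
and $0\le\Gamma(A)\le C\mu(A)\omega(A)^2$ for every box $A$.
\end{Lemma}

\Proof The first box of a diagonal touches one of the $d$ lower faces of the cube. Each face is touched by at most $2^{j-\lfloor j/d\rfloor}$ boxes. This bounds the number of diagonals. Every point of a box is coordinatewise smaller than every point of the next box on its diagonal. So the oscillations of $\pi$ along one diagonal sum to at most $1$. This gives the first sum, and $\mu(A)\le2M2^{-j}$ gives the second.

Let $h(t)=\varphi(t,1-t)$. By homogeneity, if $\mu(A)>0$,
$$
\Gamma(A)=\int_A\big(h(\pi)-h(\pi_A)-h'(\pi_A)(\pi-\pi_A)\big)\,d\mu .
$$
It remains to note that $0\le h''\le C$ on $[(1+e^B)^{-1},(1+e^{-B})^{-1}]$. $\Box$

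\begin{Lemma}\label{l.plug}
We have $\EE(\hat J_n^{\,0}-J^0-\xi_n)^2\le CM\delta^2/n$.
\end{Lemma}

\Proof The variable in question is bounded by $CL$, and (\ref{labels}) fails with probability at most $2e^{-cn}$. So we condition on labels satisfying (\ref{labels}).

Take $A\in\cC_{j_0}$ with $\mu(A)>0$, and write $a,b,\hat a,\hat b$ for its masses under $P,Q,\hat P,\hat Q$. Define $\bar g_1,\bar g_0$ on $A$ as the partial derivatives of $\varphi$ at $(a,b)$. By homogeneity $\varphi(a,b)=\bar g_1a+\bar g_0b$. Let $\varrho_A$ be the term of $A$ in $\hat J_n^{\,0}$ minus $(\bar g_1\hat a+\bar g_0\hat b)$. Then
\begin{equation}\label{plug}
\hat J_n^{\,0}-J^0=\int\bar g_1\,d(\hat P-P)+\int\bar g_0\,d(\hat Q-Q)+\sum_A\varrho_A .
\end{equation}

Put $\varepsilon=|\hat a-a|+|\hat b-b|$. If $\varepsilon\le\min(a,b)/2$, Taylor's formula gives $|\varrho_A|\le C\varepsilon^2/\mu(A)$. Otherwise $\varepsilon\ge c\mu(A)$. Nonzero empirical masses lie in $[1/n,1]$, so in that case $|\varrho_A|\le CL(\hat a+\hat b)\le CL\varepsilon$. In both cases
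$$
|\varrho_A|\le CL\min(\varepsilon,\varepsilon^2/\mu(A)).
$$
The binomial moments satisfy $\EE\varepsilon^2\le C\mu(A)/n$ and $\EE\varepsilon^4\le C(\mu(A)^2/n^2+\mu(A)/n^3)$. Using the first bound when $\mu(A)\le1/n$ and the second otherwise, we get $\EE\varrho_A^2\le CL^2/n^2$. Therefore $\EE(\sum_A\varrho_A)^2\le Cr^2L^2/n^2\le C\delta^2/n$.

On $A$ we have $|\bar g_y-g_y|\le C\omega(A)$. By Lemma~\ref{l.geom}, replacing $\bar g_y$ by $g_y$ in (\ref{plug}) causes a mean square error of at most $CM\delta^2/n$. Finally,
$$
\xi_n=\frac{n_1}{n\theta}\int g_1\,d(\hat P-P)+\frac{n_0}{n(1-\theta)}\int g_0\,d(\hat Q-Q).
$$
Replacing the two prefactors by $1$ causes a conditional mean square error of at most $C(n_1/n-\theta)^2/n$. Its expectation is at most $C/n^2$. $\Box$

\begin{Lemma}\label{l.loc}
Given labels satisfying (\ref{labels}), the event
\begin{equation}\label{hoef}
|\tilde P(A)-P(A)|+|\tilde Q(A)-Q(A)|\le L/\sqrt n\qquad\text{for all }A\in\cC_{j_0}
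\end{equation}
has probability at least $1-e^{-cL^2}$. On this event:
\begin{itemize}
\item[(i)] $|\tilde\pi_A-\pi_A|\le\delta$ for heavy $A$, and the other boxes have total $\mu$-mass at most $2\delta$;
\item[(ii)] $\omega(A)\le5\delta$ for calm $A$;
\item[(iii)] the active boxes have total $\mu$-mass at most $CM\delta$.
\end{itemize}
\end{Lemma}

\Proof The probability bound follows from Hoeffding's inequality and a union bound. Since $r\le n^{1/4}$ and $\delta^2\ge n^{-1/8}$, we have $L/\sqrt n\le\delta^2/r$. So a box that is not heavy has $\mu(A)\le2\delta/r$. A heavy box has $\mu(A)>0$ and
$$
|\tilde\pi_A-\pi_A|=\frac{|(1-\pi_A)(\tilde P-P)(A)-\pi_A(\tilde Q-Q)(A)|}{\tilde P(A)+\tilde Q(A)}\le\delta .
$$
This proves (i). On a calm box $\pi_{A^-}\le\pi\le\pi_{A^+}$ by monotonicity, and (ii) follows from (i).

List the heavy boxes of one diagonal in order as $A^1,\dots,A^s$. If $A^i$ is active and $1<i<s$, then $\pi_{A^{i+1}}-\pi_{A^{i-1}}>\delta$ by (i). These differences are nonnegative for all $i$, and they sum to at most $2$. So a diagonal contains at most $2+2/\delta$ heavy active boxes. By Lemma~\ref{l.geom} the total mass of all such boxes is at most
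$$
2dr^{1-1/d}\,(2+2/\delta)\,2M/r\le CM\delta .
$$
With (i) this proves (iii). $\Box$

\medskip
In the next two lemmas we fix $j$ with $j_0\le j<j_2$, drop it from the notation, and put $\kappa=k^2/\lambda$. Since $\lambda>L^{1-2d}$, the number inside the ceiling that defines $k$ exceeds $1$ for large $n$. So $k$ is at most twice that number, and
\begin{equation}\label{kappa}
1\le\kappa\le L^{2d+1}.
\end{equation}

\begin{Lemma}\label{l.S}
Let $0\le t\le\lambda/2$ and $x\ge0$, and let $\tilde t\in\mathbb C$ satisfy $|\tilde t-t|\le x\sqrt t$. Then, with $H=(1+2x/\sqrt\lambda)^{2k}$,
$$
|(1+t)S(\tilde t)-1|\le\frac{10\kappa H(1+x)^3}{\sqrt{1+t}} .
$$
\end{Lemma}

\Proof We take square roots with nonnegative real part. Then $|\sqrt\zeta-\sqrt s|\le|\zeta-s|/\sqrt s$ for $\zeta\in\mathbb C$ and $s>0$. Hence $y=\sqrt{\tilde t/\lambda}$ and $v=\sqrt{1-\tilde t/\lambda}$ are within $x/\sqrt\lambda$ of $\sqrt{t/\lambda}$ and $\sqrt{1-t/\lambda}$, respectively. Since $v^2+y^2=1$, there is $\vartheta\in\mathbb C$ with $e^{\pm i\vartheta}=v\pm iy$. It satisfies $\tilde t=\lambda\sin^2\vartheta$ and $|e^{\pm i\vartheta}|\le1+2x/\sqrt\lambda$. Consequently
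$$
|\sin l\vartheta|^2\le H\min(1,l^2|\sin\vartheta|^2),\qquad 1\le l\le k .
$$
This gives $|R(\tilde t)|\le H$, $|\tilde tR(\tilde t)|\le H/\kappa\le H$ and $|\tilde tS(\tilde t)|\le2H$. The Fourier expansion of the Fej\'er kernel gives
$$
1-R(\tilde t)=\frac4{k^2}\sum_{l=1}^{k-1}(k-l)\sin^2l\vartheta,
$$
whence $|S(\tilde t)|\le\kappa H$.

From $t\le|\tilde t|+x\sqrt t$ we get $t\le2|\tilde t|+x^2$. Therefore
$$
|R(\tilde t)|+|S(\tilde t)|\le\frac{5\kappa H}{1+|\tilde t|}\le\frac{5\kappa H(2+x^2)}{1+t}.
$$
To finish, use $(1+t)S(\tilde t)-1=(1+t-\tilde t)S(\tilde t)-R(\tilde t)$ and $|1+t-\tilde t|\le(1+x)\sqrt{1+t}$. $\Box$

\begin{Lemma}\label{l.poly}
Let $A\in\cC_j$ and $0<\nu\le n/8$. Let $N_A$ be a vector of independent Poisson variables with mean $\nu z_A$. Then
$$
|\EE\hat F(N_A)-\nu\Delta(z_A)|\le C\omega(A)^2\lambda/k^2,
$$
$$
\Var\hat F(N_A)\le\delta^{-1/2}\big(\nu\mu(A)\omega(A)^2+\min(1,\nu\mu(A))\big).
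$$
\end{Lemma}

\Proof Write $z=\nu z_A=(a_1,b_1,a_2,b_2)$ and $\omega=\omega(A)\le1$. Put $s_i=a_i+b_i$ for $i=1,2$, and $s_3=s_1+s_2=\nu\mu(A)\le\lambda/4$. We have
$$
cs_i\le t_i\le s_i\quad(i=1,2,3),\qquad |D|\le\omega s_1s_2 .
$$
The last bound holds because $D=s_1s_2(\pi_{A_1}-\pi_{A_2})$ when $s_1s_2>0$.

\emph{Bias.} The factorial moments of the Poisson law give $\EE\hat F(N_A)=F(z)$, and $\nu\Delta(z_A)=\Delta(z)$ by homogeneity. If $s_1s_2=0$, both quantities vanish. Otherwise we use the identity
$$
\frac{y_1^2}{t_1}+\frac{y_2^2}{t_2}-\frac{(y_1+y_2)^2}{t_1+t_2}=\frac{(y_1t_2-y_2t_1)^2}{t_1t_2t_3}
$$
with $y_i=a_i-b_i$. Here $y_1t_2-y_2t_1=D$ for every $u$. So (\ref{phi}) gives
\begin{equation}\label{Delta}
\Delta(z)=D^2\int_0^1\frac{du}{t_1t_2t_3}.
\end{equation}
On $(0,\lambda]$ we have $0\le R(t)\le\min(1,1/(\kappa t))$. Comparing (\ref{F}) with (\ref{Delta}), we obtain
$$
0\le\Delta(z)-F(z)\le D^2\int_0^1\frac{R(t_1)+R(t_2)+R(t_3)}{t_1t_2t_3}\,du
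\le\frac2\kappa\int_0^1\frac{D^2}{t_1^2t_2^2}\,du\le\frac{C\omega^2}\kappa .
$$

\emph{Variance.} Let $\zeta\in\mathbb C^4$ have density proportional to $e^{-|\zeta|^2}$, and put $\tilde z_l=z_l+\sqrt{z_l}\,\zeta_l$. For a Poisson variable $Z$ with mean $z_l$,
$$
\EE(1+s)^Z(1+t)^Z=e^{z_l(s+t+st)}=\EE\exp\big(s\tilde z_l+t\overline{\tilde z_l}\big).
$$
Comparing coefficients gives $\EE(Z)_i(Z)_h=\EE\,\tilde z_l^{\,i}\,\overline{\tilde z_l}^{\,h}$. By independence and linearity we obtain the classical isometry
\begin{equation}\label{iso}
\EE(\hat F(N_A)-F^*)^2=\EE|F(\tilde z)-F^*|^2\qquad\text{for every real }F^*.
\end{equation}
The left side is at least the variance. We choose $F^*=D^2\int_0^1\prod_{i=1}^3(1+t_i)^{-1}du$.

Let $\tilde D$ and $\tilde t_i$ be computed from $\tilde z$. Put $x=|\zeta|$, $s_*=\min(s_1,s_2)$ and $\Pi=\prod_{i=1}^3(1+s_i)$. By the Cauchy--Schwarz inequality $|\tilde t_i-t_i|\le x\sqrt{t_i}$. So Lemma~\ref{l.S} gives
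$$
\Big|\prod_{i=1}^3(1+t_i)S(\tilde t_i)-1\Big|\le\frac{C\kappa^3H^3(1+x)^9}{\sqrt{1+s_*}},
$$
and hence
$$
|F(\tilde z)-F^*|\le C\kappa^3H^3(1+x)^9\Big(\frac{|\tilde D^2-D^2|}{\Pi}+\frac{D^2}{\Pi\sqrt{1+s_*}}\Big).
$$
Expanding $\tilde D$ gives $|\tilde D-D|\le C(1+x)^2\sqrt{s_1s_2(1+s_3)}$. Thus
$$
\frac{|\tilde D-D|^2}{\Pi}\le C(1+x)^4\min(1,s_3),\qquad \frac{D^2}\Pi\le\omega^2s_* .
$$
Since $|\tilde D^2-D^2|\le2|D||\tilde D-D|+|\tilde D-D|^2$, it follows that
$$
|F(\tilde z)-F^*|^2\le C\kappa^6H^6(1+x)^{26}\big(\omega^2s_3+\min(1,s_3)\big).
$$
The expectation of $e^{x^2/2}(1+x)^{26}$ is a finite absolute constant. By (\ref{iso}),
$$
\Var\hat F(N_A)\le C\kappa^6W\big(\omega^2s_3+\min(1,s_3)\big),\qquad
W:=\sup_{x\ge0}e^{-x^2/2}\Big(1+\frac{2x}{\sqrt\lambda}\Big)^{12k}.
$$

If $\lambda\ge L$, then $\ln W\le288k^2/\lambda\le1152\gamma^2L$. If $\lambda<L$, then $1+2x/\sqrt\lambda\le\sqrt{L/\lambda}\,(1+2x/\sqrt L)$, and so
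$$
\ln W\le6k\ln(L/\lambda)+288k^2/L\le(12\gamma+1152\gamma^2)L .
$$
In both cases $W\le n^{1/(32d)}=\delta^{-1/4}$. By (\ref{kappa}), $C\kappa^6W\le\delta^{-1/2}$ for large $n$. $\Box$

\begin{Lemma}\label{l.prior}
Let $0<\alpha\le1/2$, $e_0=(1,1)$ and $e_\pm=(1\pm\alpha,1\mp\alpha)$. There are probability measures $\Lambda_0,\Lambda_1$ on $\{te:\ 0\le t\le L,\ e\in\{e_0,e_+,e_-\}\}$ such that:
\begin{itemize}
\item[(i)] both have mean $(\tau,\tau)$, where $\tau\le1/L$;
\item[(ii)] $\int\varphi\,d\Lambda_1-\int\varphi\,d\Lambda_0\ge c(\alpha)/L$ with $c(\alpha)>0$;
\item[(iii)] the laws of a pair of conditionally independent Poisson variables with mean vector $V$, for $V\sim\Lambda_0$ and for $V\sim\Lambda_1$, are within $n^{-3}$ in total variation.
\end{itemize}
\end{Lemma}

\Proof Let $k=\lceil14L\rceil$ and $I=[L/k^2,L]$. By the extremal property of the Chebyshev polynomials, a real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^k$ at real $|x|>1$. After an affine change of variable this gives
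$$
|f(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\max_I|f|\le9\max_I|f|\qquad\text{if }\deg f\le k .
$$
By the Hahn--Banach and Riesz theorems there is a signed measure $\chi$ on $I$, of total variation at most $9$, with $\int f\,d\chi=f(0)$ for all such $f$. The measure $\frac{L}{36k^2t}\chi(dt)$ has total variation at most $1/4$. Let $\chi_0,\chi_+,\chi_-$ be its images under $t\mapsto te_0,\ te_+,\ te_-$, and put $\varsigma=\chi_++\chi_--2\chi_0$. Let $\Lambda_1$ and $\Lambda_0$ be the positive and negative parts of $\varsigma$, each completed to a probability measure by an atom at the origin.

If $g$ is homogeneous of degree $s\in\{1,\dots,k\}$, then
$$
\int g\,d(\Lambda_1-\Lambda_0)=\frac{L}{36k^2}\big(g(e_+)+g(e_-)-2g(e_0)\big)\int t^{s-1}\chi(dt).
$$
The last integral is $1$ for $s=1$ and $0$ for $s\ge2$. Taking $g=\varphi$ proves (ii). For linear $g$ the bracket vanishes. Thus $\Lambda_0$ and $\Lambda_1$ have the same mixed moments up to order $k$.

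Both measures are invariant under exchange of the two coordinates. So their common mean is $(\tau,\tau)$, where $\tau$ is the mean of $t$. It satisfies $\tau\le4\cdot9\cdot L/(36k^2)\le1/L$, which proves (i).

For (iii), expand each probability $e^{-V_1-V_2}V_1^iV_2^l/(i!\,l!)$ in a power series in $V$. Terms of degree at most $k$ have the same mean under both measures. The absolute values of the terms of degree $s$, summed over $i$ and $l$, total $(2V_1+2V_2)^s/s!\le(4L)^s/s!$. The total variation distance is therefore at most
$$
\sum_{s>k}\frac{(4L)^s}{s!}\le e^{-k}e^{4eL}\le n^{-3}.\qquad\Box
$$

\end{document}
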